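\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tconv}{T_{\delta}^{\mathrm{conv}}}
\newcommand{\Tstop}{T_{\mathsf{stop}}}

\title{A Short Analysis of Power Iteration for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{WZ24} bounded, from above and below, the number of steps that randomly initialized power iteration needs to find the spike in tensor PCA. We give a short, self-contained proof of their theorem, with the same hypotheses and the same constants. The proof rests on one estimate. For polynomially many steps, as long as the overlap with the spike is $O(n^{-1/6})$, the noise vector of each step, whose length is about $\sqrt n$, lies within Euclidean distance $1$ of a fresh standard Gaussian vector. This estimate uses only the pairwise inner products of the iterates and Chebyshev's inequality. The guarantee for the stopping criterion of Wu and Zhou follows in a few more lines.
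\end{abstract}

\section{Introduction}

Many data sets in statistics and signal processing are arrays with three or more indices, and a basic task is to extract a low-rank component from such an array. The standard test case is the tensor PCA model of \citet{RM14}, in which one observes
\begin{equation}\label{eq:model}
  \mathbf{T} = \lambda_n v^{\otimes k} + W .
\end{equation}
The order $k \ge 3$ is fixed, the spike $v$ is an unknown unit vector in $\R^n$, its strength is $\lambda_n > 0$, and the $n^k$ entries of $W$ are independent standard Gaussians.

The best known polynomial-time methods find $v$ once $\lambda_n$ is roughly $n^{k/4}$ \citep{RM14,HSS15}. For a Boolean spike, \citet{DS26} recently reached the same scale with averaged and annealed Markov chains. Plain power iteration from a random start needs a stronger signal. \citet{RM14} predicted that its threshold is $n^{(k-1)/2}$, and \citet{HHYC22} confirmed this exponent for a bounded number of iterations. \citet{WZ24} then treated the window $\lambda_n = n^{(k-1)/2+o(1)}$, in which the number of iterations diverges. They found this number to first order when $\lambda_n \gtrsim n^{(k-1)/2}$, and showed that the algorithm still succeeds a polylogarithmic factor below the predicted threshold. The difficulty is that every step reuses the same tensor $W$, so the noise remembers the earlier iterates. We know of no proof of their theorem other than the original one.

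\subsection{Our contribution}

We prove the theorem of \citet{WZ24} at full strength by a simpler argument. None of the results cited in this paper is used in the proofs. Throughout, $p = k-1$.

\paragraph{A single error estimate.}
Two iterates whose overlaps with $v$ are at most $m = n^{-1/6}$ turn out to have inner product $O(m^2)$. The noise acts on their $p$-th tensor powers, which have inner product $O(m^{2p})$. Up to a factor of the number of steps, the memory in the noise therefore has length $O(\sqrt n\, m^{2p}) = O(n^{-1/6})$. So the whole noise vector is a fresh Gaussian vector plus an error of length at most $1$ (Lemma~\ref{lem:error}). Once the overlap reaches order $m$, the signal dominates even the Cauchy--Schwarz bound on the noise, and one more step gives convergence.

\paragraph{What is no longer needed.}
Wu and Zhou expand the noise at step $t$ in $t^{k-1}$ Gaussian vectors indexed by multi-indices. They identify the law of these vectors through a calculus of tensor projections, and control their linear combinations by a covering argument. Their bound on the length of the memory term is $O(n^{1/12})$, which is too large to enter the scalar recurrence, so they estimate three scalar error processes separately. Here there is one Gaussian vector per step, one error term, and no covering argument. We also read the hitting time directly off an i.i.d.\ Gaussian sequence, with no auxiliary truncated process and no transfer back from it. Our error estimate fails with polynomially small probability, where theirs fails with stretched exponentially small probability. The theorem asks only for $o(1)$.

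\paragraph{Ideas taken from earlier work.}
Both theorems below are due to \citet{WZ24}. So is the plan of following a scalar polynomial recurrence up to a polynomial level, and so are the mechanisms that govern this recurrence: an invariant interval, escape by one large Gaussian, and doubly exponential growth. Appendix~\ref{app:hitting} is a shorter treatment of those mechanisms. Gaussian conditioning comes from \citet{Bol14} and \citet{BM11}. Lemma~\ref{lem:conditioning} is its standard form for adaptive orthonormal queries; compare \citet{SER18} and \citet{BHSW20}. \citet{HHYC22} applied conditioning to the present problem, and their Theorem~2.2 approximates the iterate by a normalized Gaussian vector when the signal is polynomially below the threshold. As we recall it, their proof also orthogonalizes the tensor powers of the iterates, and we claim no novelty for that device. What we add is Lemma~\ref{lem:error}, which makes such an approximation valid for polynomially many steps and up to the moment at which the signal takes over.

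\subsection{Organization}

Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves the main theorem. Three lemmas are proved in Appendices~\ref{app:conditioning}--\ref{app:hitting}, and Appendix~\ref{app:stop} treats the stopping criterion.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm. We identify $(\R^n)^{\otimes p}$ with $\R^{n^p}$ and regard $W$ as an $n \times n^p$ matrix. Time indices are nonnegative integers, and $n$ is always taken sufficiently large. Bounds written with $O(\cdot)$ or $o(\cdot)$ are deterministic and uniform in the time indices. ``With high probability'' means with probability $1-o(1)$. The spike is deterministic; since all estimates are uniform in $v$, an independent random spike is covered by conditioning on it.

\section{Main results}\label{sec:main}

\subsection{Tensor power iteration}

Let $y_0 \sim \normal(0,I_n)$ be independent of $W$. The algorithm computes
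\begin{equation}\label{eq:iteration}
  x_t = \frac{y_t}{\|y_t\|}, \qquad
  y_{t+1} = \mathbf{T}[x_t^{\otimes p}] = \lambda_n \langle v,x_t\rangle^{p}\, v + W x_t^{\otimes p}.
\end{equation}
Thus $x_0$ is uniform on the unit sphere. If $y_t = 0$, we let $x_t$ be a fixed unit vector.

\subsection{Convergence analysis}

The convergence time is $\Tconv = \inf\{t \ge 1 : |\langle v,x_t\rangle| \ge 1-\delta\}$. The following is Theorem~2.1 of \citet{WZ24}.

\begin{thm}\label{thm:main}
Suppose that $\gamma_n = n^{-(k-1)/2}\lambda_n$ satisfies $\gamma_n (\log n)^{(k-2)/2} \to \infty$ and $\gamma_n = n^{o(1)}$. Put
\[
  C_k = \frac{(k-2)^{k-2}}{(k-1)^{k-1}}, \qquad
  L = \log_{k-1}\frac{\log_{k-1} n}{\max\{\log_{k-1}\gamma_n,\,1\}} .
\]
Fix $\delta \in (0,1)$ and $\eta > 0$. With high probability,
\begin{equation}\label{eq:bounds}
\begin{split}
  \Tconv &\ge \max\left\{ \exp\left(\frac{1-\eta}{2}\Big(\frac{C_k}{\gamma_n}\Big)^{2/(k-2)}\right),\ (1-\eta)L \right\},\\
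  \Tconv &\le \exp\left(\frac{1+\eta}{2}\Big(\frac{1}{\gamma_n}\Big)^{2/(k-2)}\right) + (1+\eta)L .
\end{split}
\end{equation}
\end{thm}

\begin{rem}
The condition $\delta < 1$ is implicit in the original statement, since $\Tconv = 1$ when $\delta \ge 1$.
\end{rem}

\subsection{Stopping criterion}

Wu and Zhou also proposed a stopping time that can be computed without knowing $v$ or $\lambda_n$:
\[
  \Tstop = \inf\{t \ge 3 : |\langle x_{t-2},x_{t-3}\rangle| \ge 1/2\}.
\]
Our lemmas give their Theorem~2.2 as well.

\begin{thm}\label{thm:stop}
In the setting of Theorem~\ref{thm:main}, with high probability $\Tstop$ obeys both bounds in \eqref{eq:bounds} and $|\langle v,x_{\Tstop}\rangle| \ge 1-\delta$.
\end{thm}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Both bounds weaken as $\eta$ grows, so we assume $\eta < 1$. Put
\[
  R = \gamma_n^{-1/(p-1)}, \qquad \kappa = C_k^{1/(p-1)}, \qquad \Gamma = \max\{\gamma_n,p\}.
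\]
The two exponentials in \eqref{eq:bounds} are then $e^{(1-\eta)\kappa^2R^2/2}$ and $e^{(1+\eta)R^2/2}$. The definitions and the hypotheses give
\begin{equation}\label{eq:parameters}
  \gamma_n R^p = R, \qquad \Gamma^{p^L} = n, \qquad R^2 = o(\log n), \qquad L \to \infty, \qquad L = O(\log\log n).
\end{equation}
In particular both bounds in \eqref{eq:bounds} are $n^{o(1)}$, and it suffices to follow the iteration for
\[
  N = \lfloor n^{1/7} \rfloor
\]
steps. We track the coordinate of $y_t$ along the spike until it reaches $n^{1/3}$:
\[
  Y_t = \langle v,y_t\rangle, \qquad \tau = \inf\{t \ge 0 : |Y_t| \ge n^{1/3}\}.
\]
We first bound $\tau$, and then show that $\Tconv$ is $\tau$ or $\tau+1$.

\subsection{Reduction to a scalar recurrence}

\subsubsection*{Decomposing the noise}

The vectors $a_t = x_t^{\otimes p}$ have unit length, and $\langle a_s,a_t\rangle = \langle x_s,x_t\rangle^p$. The Gram--Schmidt procedure turns $a_0,\dots,a_{N-1}$ into orthonormal vectors $q_0,\dots,q_{N-1}$ with
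\begin{equation}\label{eq:GS}
  a_t = \pi_t + \sqrt{1-\|\pi_t\|^2}\; q_t ,
\end{equation}
where $\pi_t$ is the projection of $a_t$ onto $\operatorname{span}(q_0,\dots,q_{t-1})$. If $\pi_t = a_t$, we choose the unit vector $q_t$ orthogonal to its predecessors by a fixed measurable rule. Define
\[
  w_0 = g_0 = y_0, \qquad w_{t+1} = W a_t, \qquad g_{t+1} = W q_t \qquad (t < N).
\]
Thus $w_t$ is the noise in step $t$, and $y_t - w_t$ is a multiple of $v$. We will compare $w_t$ with $g_t$.

\subsubsection*{Gaussian conditioning}

Let $\cF_t = \sigma(g_0,\dots,g_t)$. Since $w_{t+1} = \sum_{s\le t}\langle a_t,q_s\rangle g_{s+1}$, induction on $t$ shows that $y_t$ and $q_t$ are $\cF_t$-measurable. This is all that is needed for the following standard fact, which is proved in Appendix~\ref{app:conditioning}.

\begin{lem}\label{lem:conditioning}
The vectors $g_0,\dots,g_N$ are independent, each with law $\normal(0,I_n)$.
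\end{lem}

Let $\cE$ be the event that
\begin{equation}\label{eq:event}
  \big|\langle g_s,g_t\rangle - n\mathbf{1}_{s=t}\big| \le n^{2/3}
  \quad\text{and}\quad |\langle v,g_t\rangle| \le n^{1/3}
  \qquad\text{for all } s,t \le N .
\end{equation}
Each $\langle g_s,g_t\rangle$ has mean $n\mathbf{1}_{s=t}$ and variance at most $2n$. Chebyshev's inequality and a union bound give $\mathbb{P}(\cE^c) = O(N^2n^{-1/3}) = o(1)$. On $\cE$ we have $\|g_t\|^2 \le 2n$, so by Cauchy--Schwarz
\begin{equation}\label{eq:crude}
  \|Wz\| = \Big\|\sum_{t<N}\langle z,q_t\rangle g_{t+1}\Big\| \le \sqrt{2nN}\,\|z\|
  \qquad\text{for all } z \in \operatorname{span}(q_0,\dots,q_{N-1}).
\end{equation}

\subsubsection*{Controlling the error}

The next lemma is the main step. Its proof, in Appendix~\ref{app:error}, is a deterministic induction: nearly fresh noise makes the iterates nearly orthogonal, and this makes the next noise vector nearly fresh.

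\begin{lem}\label{lem:error}
On $\cE$, the following hold for all $s,t \le \min\{\tau,N\}$.
\begin{itemize}
\item[(a)] $\|w_t-g_t\| \le 1$.
\item[(b)] $\big|\langle y_s,y_t\rangle - Y_sY_t - n\mathbf{1}_{s=t}\big| \le 3n^{2/3}$.
\item[(c)] If $t < \tau$, then $\big|\|y_t\|^2-n\big| \le 4n^{2/3}$. If $s < t < \tau$, then $|\langle x_s,x_t\rangle| \le 5n^{-1/3}$.
\end{itemize}
\end{lem}

\subsubsection*{The recurrence and its hitting time}

Set $\xi_0 = \langle v,g_0\rangle$ and $\xi_{t+1} = \operatorname{sign}(Y_t^p)\langle v,g_{t+1}\rangle$ for $t<N$, where $\operatorname{sign}(0) = 1$. The sign is $\cF_t$-measurable, so $\xi_0,\dots,\xi_N$ are i.i.d.\ $\normal(0,1)$ by Lemma~\ref{lem:conditioning}. We extend them to an infinite i.i.d.\ sequence.

\begin{prop}\label{prop:recurrence}
We have $Y_0 = \xi_0$. On $\cE$, for all $t < \min\{\tau,N\}$,
\begin{equation}\label{eq:recurrence}
  \theta_t\gamma_n|Y_t|^p + \xi_{t+1} - 1
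  \;\le\; |Y_{t+1}| \;\le\;
  \theta_t\gamma_n|Y_t|^p + |\xi_{t+1}| + 1,
\end{equation}
where $\theta_t = (\sqrt n/\|y_t\|)^p = 1+o(1)$.
\end{prop}

\begin{proof}
By \eqref{eq:iteration}, $Y_{t+1} = \theta_t\gamma_nY_t^p + \langle v,w_{t+1}\rangle$. Multiply by $\operatorname{sign}(Y_t^p)$ and use Lemma~\ref{lem:error}(a). The estimate for $\theta_t$ follows from Lemma~\ref{lem:error}(c).
\end{proof}

In Appendix~\ref{app:hitting} we deduce the following from this proposition and \eqref{eq:parameters}.

\begin{lem}\label{lem:hitting}
With high probability,
\[
  \max\big\{e^{(1-\eta)\kappa^2R^2/2},\ (1-\eta)L\big\}
  \;\le\; \tau \;\le\; e^{(1+\eta)R^2/2} + (1+\eta/2)L .
\]
\end{lem}

\subsection{Convergence of the iteration}

\begin{lem}\label{lem:jump}
On $\cE \cap \{\tau < N\}$, we have $|\langle v,x_t\rangle| = o(1)$ for $t < \tau$, and $|\langle v,x_t\rangle| = 1-o(1)$ for $\tau < t \le N$.
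\end{lem}

\begin{proof}
For $t < \tau$, Lemma~\ref{lem:error}(c) gives $|\langle v,x_t\rangle| = |Y_t|/\|y_t\| \le 2n^{-1/6}$. At time $\tau$, Lemma~\ref{lem:error}(b) gives
\[
  |\langle v,x_\tau\rangle| \ge \frac{|Y_\tau|}{\sqrt{Y_\tau^2+2n}} \ge \frac{n^{-1/6}}{2}.
\]
Suppose that $t < N$ and $|\langle v,x_t\rangle| \ge n^{-1/6}/2$. The signal term of $y_{t+1}$ in \eqref{eq:iteration} then has length at least $2^{-p}\gamma_n n^{p/3} \ge n^{2/3-o(1)}$. By \eqref{eq:crude}, the noise term has length at most $\sqrt{2nN} \le 2n^{4/7}$. Since $4/7 < 2/3$, we get $|\langle v,x_{t+1}\rangle| = 1-o(1)$. Apply this for $t = \tau,\dots,N-1$ in turn.
\end{proof}

With high probability, $\cE$ and the bounds of Lemma~\ref{lem:hitting} hold together. Then $\tau \le n^{o(1)} < N$, and Lemma~\ref{lem:jump} gives $\tau \le \Tconv \le \tau+1$. Since $\eta L/2 \to \infty$, the bounds \eqref{eq:bounds} follow. This proves Theorem~\ref{thm:main}. \qed

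\appendix

\section{Proof of Lemma~\ref{lem:conditioning}}\label{app:conditioning}

Let $P_t = I - \sum_{s<t} q_sq_s^{\top}$. We show by induction that, given $\cF_t$, the rows of $WP_t$ are i.i.d.\ $\normal(0,P_t)$. For $t = 0$ this holds because $W$ is independent of $g_0$.

Assume it for some $t < N$ and condition on $\cF_t$, which fixes $q_t$ and $P_{t+1}$. Then $g_{t+1} = (WP_t)q_t$ has law $\normal(0,I_n)$, and $WP_{t+1} = (WP_t)P_{t+1}$ has i.i.d.\ $\normal(0,P_{t+1})$ rows. The two are jointly Gaussian, and they are independent because $P_{t+1}q_t = 0$. Conditioning also on $g_{t+1}$ therefore leaves the law of $WP_{t+1}$ unchanged, which completes the induction. Along the way we saw that $g_{t+1}$ has law $\normal(0,I_n)$ given $\cF_t$, and this is the lemma. \qed

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

\paragraph{Part (a) at times $s$ and $t$ implies (b) and (c) at those times.}
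The vectors $y_t$ and $w_t$ have the same component orthogonal to $v$, so
\[
  \langle y_s,y_t\rangle - Y_sY_t = \langle w_s,w_t\rangle - \langle v,w_s\rangle\langle v,w_t\rangle .
\]
By (a) and $\|g_s\|,\|g_t\| \le \sqrt{2n}$, replacing $w_s,w_t$ by $g_s,g_t$ changes the right side by $O(\sqrt n)$. After the replacement, it is within $2n^{2/3}$ of $n\mathbf{1}_{s=t}$ by \eqref{eq:event}. This gives (b). If $s,t < \tau$, then $|Y_sY_t| \le n^{2/3}$, so $|\langle y_s,y_t\rangle - n\mathbf{1}_{s=t}| \le 4n^{2/3}$. Applying this to the pairs $(s,s)$, $(t,t)$ and $(s,t)$ gives (c).

\paragraph{Induction for part (a).}
We have $w_0 = g_0$. Let $t < \min\{\tau,N\}$ and assume (a) at times $0,\dots,t$. By (c) and $p \ge 2$,
\[
  |\langle a_i,a_j\rangle| = |\langle x_i,x_j\rangle|^p \le 25\,n^{-2/3}
  \qquad (i < j \le t).
\]
Since $25Nn^{-2/3} \le 1/2$, the Gram matrix $K$ of $a_0,\dots,a_{t-1}$ has all its eigenvalues at least $1/2$. In particular these vectors form a basis of $\operatorname{span}(q_0,\dots,q_{t-1})$. With $b = (\langle a_i,a_t\rangle)_{i<t}$, the projection $\pi_t$ thus satisfies
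\[
  \|\pi_t\|^2 = b^{\top}K^{-1}b \le 2\|b\|^2 = O(Nn^{-4/3}).
\]
(For $t = 0$ we simply have $\pi_0 = 0$.) By \eqref{eq:GS}, $\|a_t-q_t\|^2 = 2-2\sqrt{1-\|\pi_t\|^2} \le 2\|\pi_t\|^2$. Hence \eqref{eq:crude} gives
\[
  \|w_{t+1}-g_{t+1}\|^2 = \|W(a_t-q_t)\|^2 \le 4nN\|\pi_t\|^2 = O(N^2n^{-1/3}) = O(n^{-1/21}).
\]
The implied constant is absolute, so (a) holds at time $t+1$. \qed

\section{Proof of Lemma~\ref{lem:hitting}}\label{app:hitting}

In each step we name a high-probability event for the i.i.d.\ sequence $(\xi_t)$, intersect it with $\cE$, and argue deterministically from \eqref{eq:recurrence}. We never condition on $\cE$. We apply \eqref{eq:recurrence} only at times that are at most $n^{o(1)}$, hence smaller than $N$.

\subsection{Lower bound on $\tau$}

\paragraph{Growth is at most doubly exponential.}
By Chebyshev's inequality, $|\xi_t|+1 \le L$ for all $t \le L$, except with probability at most $(L+1)/(L-1)^2 = o(1)$. Let $B = \Gamma^L$. Since $\Gamma \ge 2$ and $L \to \infty$, we have $B \ge 2\Gamma+L$. We claim that $|Y_t| \le B^{2p^t-1}$ for all $t \le \min\{\tau,L\}$. Indeed $|Y_0| \le L \le B$, and the induction step is
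\[
  |Y_{t+1}| \le 2\Gamma B^{2p^{t+1}-p} + L \le B^{2p^{t+1}-p+1} \le B^{2p^{t+1}-1}.
\]
If $\tau \le (1-\eta)L$, then the claim and \eqref{eq:parameters} give
\[
  |Y_\tau| \le \Gamma^{2Lp^{(1-\eta)L}} = n^{2Lp^{-\eta L}} = n^{o(1)},
\]
contrary to the definition of $\tau$. Hence $\tau > (1-\eta)L$.

\paragraph{An invariant interval.}
Let $H = e^{(1-\eta)\kappa^2R^2/2}$. By the previous paragraph, we need to prove $\tau \ge H$ only for those $n$ with $H > (1-\eta)L$. Along such $n$ we have $R \to \infty$. By the Gaussian tail bound, $|\xi_t| \le (1-\eta/2)\kappa R$ for all $t \le H$, except with probability at most
\[
  2(H+1)\,e^{-(1-\eta/2)^2\kappa^2R^2/2} \le 4e^{-\eta^2\kappa^2R^2/8} = o(1).
\]
Let $\beta = p^{-1/(p-1)}$, so that $\beta-\beta^p = (p-1)p^{-p/(p-1)} = \kappa$. We claim that $|Y_t| \le \beta R$ for all $t \le \min\{\tau,H\}$. Indeed $|Y_0| \le \kappa R \le \beta R$, and since $\gamma_nR^p = R$, the induction step is
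\[
  |Y_{t+1}| \le \theta_t\beta^pR + (1-\eta/2)\kappa R + 1 = \big(\beta-\eta\kappa/2+o(1)\big)R \le \beta R .
\]
As $\beta R < n^{1/3}$, it follows that $\tau > H$.

\subsection{Upper bound on $\tau$}

\paragraph{Waiting for one large Gaussian.}
Define $\eps \in (0,1/3)$ by $(1+\eps)^3 = 1+\eta$, and put
\[
  M = \max\big\{(1+\eps)R,\ \sqrt{\log L}\big\}, \qquad
  S = \min\{t \ge 1 : \xi_t \ge M+1\}.
\]
Then $M \to \infty$, and $S$ is geometric with mean $1/\mathbb{P}(\xi_1 \ge M+1) = e^{(1+o(1))M^2/2}$. By Markov's inequality, with high probability
\begin{equation}\label{eq:wait}
  S \le e^{(1+\eps)M^2/2} \le e^{(1+\eta)R^2/2} + L^{2/3}.
\end{equation}
Since $S$ is a stopping time for $(\xi_t)$, the variables $\xi_{S+1},\xi_{S+2},\dots$ are again standard Gaussian. By Chebyshev's inequality,
\begin{equation}\label{eq:after}
  \xi_{S+j} \ge -j\sqrt M \qquad\text{for all } j \ge 1,
\end{equation}
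except with probability at most $\sum_{j\ge1} 1/(j^2M) = o(1)$.

\paragraph{Growth after time $S$.}
Define $\rho > 0$ by $\rho^p = \gamma_nM^{p-1}$. Because $M \ge (1+\eps)R$ and $M \ge 1$,
\[
  \rho^p \ge \max\{1+\eps,\ \gamma_n\} \ge \Gamma^{\log_p(1+\eps)} .
\]
Thus $\rho \ge \Gamma^c \ge 2^c$ for the constant $c = p^{-1}\log_p(1+\eps) \in (0,1)$. We claim that
\begin{equation}\label{eq:growth}
  |Y_{S+j}| \ge M\rho^{p^j-1} \qquad\text{whenever } j \ge 0 \text{ and } S+j \le \min\{\tau,N\}.
\end{equation}
For $j = 0$, \eqref{eq:recurrence} gives $|Y_S| \ge \xi_S-1 \ge M$. For $j \ge 1$, write $\theta = \theta_{S+j-1}$. The claim for $j-1$, together with \eqref{eq:recurrence} and \eqref{eq:after}, gives
\[
  |Y_{S+j}| \ge \theta\gamma_nM^p\rho^{p^j-p} - 2j\sqrt M
  = M\rho^{p^j}\Big(\theta - \frac{2j\rho^{-p^j}}{\sqrt M}\Big).
\]
Since $\rho \ge 2^c$, the numbers $j\rho^{-p^j}$ are bounded by a constant. So the last factor is $1-o(1)$ uniformly in $j$, and it exceeds $2^{-c} \ge 1/\rho$. This proves \eqref{eq:growth}.

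Finally, let $J = \lceil L+\log_p(1/c)\rceil$. Then $\rho^{p^J} \ge \Gamma^{p^L} = n$, so $M\rho^{p^J-1} \ge \rho^{p^J/2} \ge \sqrt n$. Also $S+J \le N$ by \eqref{eq:wait}. If $\tau > S+J$, then \eqref{eq:growth} gives $|Y_{S+J}| \ge \sqrt n$, contrary to the definition of $\tau$. Therefore
\[
  \tau \le S+J \le e^{(1+\eta)R^2/2} + L + L^{2/3} + O(1) \le e^{(1+\eta)R^2/2} + (1+\eta/2)L,
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

Work on the intersection of $\cE$ with the event of Lemma~\ref{lem:hitting}, where $\tau+4 \le N$. If $3 \le t \le \tau+1$, then $|\langle x_{t-2},x_{t-3}\rangle| \le 5n^{-1/3}$ by Lemma~\ref{lem:error}(c). On the other hand, Lemma~\ref{lem:jump} places each of $x_{\tau+1}$ and $x_{\tau+2}$ within $o(1)$ of $v$ or $-v$, so $|\langle x_{\tau+2},x_{\tau+1}\rangle| = 1-o(1)$. Hence $\tau+2 \le \Tstop \le \tau+4$. Lemma~\ref{lem:hitting} now gives the bounds \eqref{eq:bounds} for $\Tstop$, and Lemma~\ref{lem:jump} gives $|\langle v,x_{\Tstop}\rangle| = 1-o(1)$. \qed

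\end{document}
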